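\documentclass[draftclsnofoot,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[shortlabels]{enumitem}
\newcommand{\SSE}{\mathsf{SSE}(\delta)}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Lb}{\bar L}
\newcommand{\vx}{\underline x}
\newcommand{\vy}{\underline y}
\newcommand{\vu}{\underline u}
\newcommand{\vs}{\underline s}
\newcommand{\vS}{\underline S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cX}{\mathcal X}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Reliability Function and Polynomial-Time Codes for the Shotgun Sequencing Channel with Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The shotgun sequencing channel with erasures returns unordered reads of length $\Lb\log n$ from random positions of a length-$n$ codeword, each read symbol being erased with probability $\delta$. We study it at constant coverage depth, with $\Lb(1-\delta)>1$. At every positive rate $R$ below capacity, we show that the smallest average error probability is $\exp(-(E(R)+o(1))n/\log n)$, and we determine $E(R)$ in terms of a single random island of reads. The same formula gives the exponent of correct decoding above capacity, except possibly at one rate. We also show that every rate below capacity is achieved with polynomial-time encoding and decoding. These codes use randomly chosen tables, and the degree of the polynomial depends on the rate and the channel. The results extend to symmetric memoryless read noise. For $\delta>0$ and large coverage depth, our rates strictly exceed the rate stated by Narayanan, Krishnan and Parekh. For some other parameters, we show that their rate is not achievable.
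\end{abstract}

\section{Introduction}
DNA is a dense and durable medium for archival data. A long DNA molecule is usually read by shotgun sequencing, which produces many short overlapping fragments, called \emph{reads}, from unknown locations. Lander and Waterman \cite{LW} described how random reads cover a sequence. Motahari \emph{et al.} \cite{MBT} found the read length and the number of reads needed to reconstruct a random sequence. Ravi \emph{et al.} \cite{RVS} considered the case where the sequence is a binary codeword of length $n$. For noiseless reads of length $\Lb\log n$ with $\Lb>1$, and coverage depth $c$, they showed that the capacity is $1-e^{-c(1-1/\Lb)}$.

To model unreliable base calls, Narayanan, Krishnan and Parekh \cite{NKP} introduced the channel $\SSE$, which erases each read symbol with probability $\delta$. Their main theorem states that, if $\Lb(1-\delta)>1$, all rates below
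\begin{equation}\label{eq:R0}
R_0=1-e^{-c(1-\delta)}-(1-\delta)\Big(e^{-c\left(1-\frac1{\Lb(1-\delta)}\right)}-e^{-c}\Big)
\end{equation}
are achievable. That theorem does not say how fast the error probability vanishes, and its decoder is an exhaustive search. A converse and efficient codes were left as open problems. Ali \emph{et al.} \cite{ANK} later gave an upper bound on the capacity, which is not tight in general.

More is known when fragments cannot partially overlap. Liu and Raviv \cite{LRnoisy} determined the capacities of the torn paper and shuffling channels with substitution errors. Structured capacity-achieving codes for the noiseless torn paper channel appear in \cite{LRcodes,XW}. For storage on a pool of short strands, Weinberger and Merhav \cite{WM} gave an achievable error exponent governed by \emph{outage}, the event that the sampling cannot support the rate. Ling and Scarlett \cite{LS} found exact exponents for a class of concatenated codes in that model. For the shotgun sequencing channel, we know of no earlier work giving the optimal error exponent or efficient capacity-achieving codes, even for $\delta=0$.

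This paper provides both, in the regime of \cite{NKP}: $c$ and $\Lb$ are constants and $\Lb(1-\delta)>1$. Theorem \ref{thm:exp} gives the optimal exponent at every positive rate below the capacity $C$, and the exponent of correct decoding at all but at most one rate above $C$. Theorem \ref{thm:poly} shows that polynomial-time codes exist at every rate below $C$. The proofs apply to all symmetric memoryless read channels, so we work in that generality. The rate $R_0$ turns out to be too small for some parameters and too large for others (Corollary \ref{cor:compare}).

We build on several known ideas. Charging $\log n$ bits for each unplaced fragment, and using a genie that merges only some of the reads, come from \cite{RVSlost,RVS}. The outage viewpoint is that of \cite{WM}. Like the converse in \cite{LRnoisy}, ours approximates the law of a noisy fragment by a member of a small fixed family. Lemma \ref{lem:false} uses the deletion method \cite{RR,JR}. The efficient code is a concatenated code \cite{Forney} with independent random inner codes, as in \cite{Thom}.

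Section \ref{sec:model} states the results. Sections \ref{sec:ach} and \ref{sec:conv} give the coding schemes and the converse, and Section \ref{sec:ld} evaluates the exponent.

\emph{Notation:} Strings are underlined, $[a:b]=\{a,\dots,b\}$, and $[b]=[1:b]$. We use $\log$ for base $2$ and $\ln$ for base $e$. Throughout, $n$ is sufficiently large in terms of all fixed constants. An event is \emph{negligible} if its probability is at most $2^{-\gamma n}$, where $\gamma>0$ depends only on those constants.

\section{Channel Description and Main Results}\label{sec:model}
The input is a string $\vx\in\cX^n$, where $|\cX|=q\ge2$. Fix $c,\Lb>0$, and let $L=\lfloor\Lb\log n\rfloor$ and $K=\lfloor cn/L\rfloor$. The channel draws independent uniform starting positions $\vS=(S_1,\dots,S_K)$ from $\mathbb Z_n$. The read $\vy_i$ is obtained by sending $(x_{S_i},\dots,x_{S_i+L-1})$, with indices modulo $n$, through a memoryless channel $V$ with a finite output alphabet $\mathcal Z$. The noise is independent across reads. The decoder receives the multiset of the $K$ reads.

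Let $P_e(n,R)$ be the smallest error probability of a code whose message $W$ is uniform over $\lceil2^{nR}\rceil$ values. We write
\[
N=\frac n{\log n},\qquad \lambda=\frac c{\Lb},\qquad h=\log q,
\]
so that $K/N\to\lambda$ and $n^N=2^n$.

We call $V$ \emph{symmetric} if, for all $x,x'\in\cX$, there are permutations $\pi$ of $\cX$ and $\pi'$ of $\mathcal Z$ with $\pi(x)=x'$ and $V(\pi'(z)|\pi(a))=V(z|a)$ for all $a,z$. Erasure channels and $q$-ary symmetric channels are examples. Let $\phi(d)$ be the mutual information between a uniform input symbol and $d$ independent observations of it through $V$. Our standing assumptions are
\begin{equation}\label{eq:assume}
V\text{ is symmetric},\qquad \Lb\,\phi(1)>1 .
\end{equation}
For $\SSE$ we have $q=2$ and $\phi(d)=1-\delta^d$, with $\phi(0)=0$. Thus \eqref{eq:assume} is exactly the hypothesis of \cite[Theorem 1]{NKP}.

\begin{definition}[Value of a family of reads]
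Let $A$ be a finite family of intervals of a line or a circle. For $G\subseteq A$, let $d_G(t)$ be the number of members of $G$ that contain $t$. Set
\[
f(G)=\int\phi(d_G(t))\,dt,\qquad D(A)=\min_{\cP}\sum_{G\in\cP}\big(f(G)-1\big),
\]
where $\cP$ ranges over the partitions of $A$ into nonempty \emph{groups}, and $D(\emptyset)=0$. We call $D(A)$ the \emph{value} of $A$.
\end{definition}

A read starting at $s$ is identified with the interval $[s/\log n,(s+L)/\log n)$ on a circle of length $N$. We write $D(\vs)$ for the value of the $K$ reads with starting positions $\vs$. In units of $\log n$ bits, a group of aligned reads carries information $f(G)$, and locating it costs one unit. The function $D$ is known as the Dilworth truncation of $f-1$ \cite{Sch}.

\begin{definition}[Random island]
Let $g_1,g_2,\dots$ be independent exponential variables of rate $\lambda$, and let $\nu=\min\{i:g_i>\Lb\}$. The \emph{random island} $\cI$ consists of the $\nu$ intervals of length $\Lb$ starting at $0,g_1,\dots,g_1+\dots+g_{\nu-1}$. Let $\Gamma=g_1+\dots+g_\nu$.
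\end{definition}

For $\theta,\beta\in\mathbb R$, let $\Lambda(\theta,\beta)$ be the real root $a$ of
\begin{equation}\label{eq:root}
\Ex\big[e^{\beta\nu-\theta D(\cI)-a\Gamma}\big]=1 .
\end{equation}
Lemma \ref{lem:renewal} shows that this root exists and is unique. Define
\begin{equation}\label{eq:CE}
C=\lambda e^{-c}\,\Ex[D(\cI)],\qquad
E(R)=\sup_{\theta,\beta\in\mathbb R}\{\beta\lambda-\theta R-\Lambda(\theta,\beta)\}.
\end{equation}

\begin{theorem}\label{thm:exp}
Assume \eqref{eq:assume}.
\begin{enumerate}[a)]
\item If $0<R<C$, then $0<E(R)\le\lambda\ln(h/R)$ and
\[
\lim_{n\to\infty}-\frac{\log n}{n}\ln P_e(n,R)=E(R).
\]
\item If $R>C$, then $E(R)\in(0,\infty]$ and $P_e(n,R)\to1$. Except possibly at $R_{\max}=\sup\{r:E(r)<\infty\}$,
\[
\lim_{n\to\infty}-\frac{\log n}{n}\ln\big(1-P_e(n,R)\big)=E(R).
\]
\end{enumerate}
In particular, the capacity is $C$.
\end{theorem}

\begin{theorem}\label{thm:poly}
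Assume \eqref{eq:assume} and let $0<R<C$. There exist $\gamma>0$ and, for all large $n$, a code of rate at least $R$ with average error probability at most $e^{-\gamma n/\log n}$. The code is specified by tables of size polynomial in $n$. Given these tables, encoding and decoding take time polynomial in $n$. The degrees depend on $R,c,\Lb$ and $V$.
\end{theorem}

The next two corollaries are proved in Appendices \ref{app:closed} and \ref{app:compare}. For $\ell>0$, put
\[
E_\ell(R)=\sup_{\theta\ge0,\ \mu>0}\Big\{\lambda-\mu-\theta R-\lambda\ln\frac{\lambda(\mu+\theta e^{-(\mu+\theta)\ell})}{\mu(\mu+\theta)}\Big\}.
\]

\begin{corollary}\label{cor:closed}
For $\SSE$ with $\Lb(1-\delta)>1$ and $0<R<C$,
\[
E_{\Lb-1/(1-\delta)}\Big(\frac R{1-\delta}\Big)\le E(R)\le E_{\Lb-1}(R).
\]
In particular, the noiseless channel of \cite{RVS} has reliability function $E_{\Lb-1}(R)$.
\end{corollary}

\begin{corollary}\label{cor:compare}
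Consider $\SSE$ with $\delta>0$ and $\Lb(1-\delta)>1$.
\begin{enumerate}[a)]
\item For fixed $\Lb,\delta$ and $c\to\infty$, we have $C\ge1-e^{-c(1-\delta)}-e^{-c(1-1/\Lb)+o(c)}$. Hence $C>R_0$ for all large $c$.
\item For every $c>0$, we have $C\le c(1-\delta)-c/\Lb$.
\end{enumerate}
\end{corollary}

\begin{remark}
For $\Lb=1.75$, $\delta=0.3$ and $c=1$, part b) gives $C<0.129$, whereas $R_0>0.178$. So \cite[Theorem 1]{NKP} does not hold throughout its stated range. The proof of \cite[Lemma 4]{NKP} takes a read to be compatible with $k$ given bits with probability $2^{-k}$. Erasures in that read raise this probability to $((1+\delta)/2)^k$. We use no result of \cite{NKP} below.
\end{remark}

\section{Achievability}\label{sec:ach}
\subsection{Outline of the Coding Schemes}
We cut the codeword into blocks whose length is a large constant times $\log n$. To test a candidate for the content of a block, the decoder looks for a \emph{certificate}. This is a bounded number of reads, with proposed positions in the block, that pass a likelihood test. Most transmitted blocks are certified by their own reads. Once a few reads are discarded, unrelated strings rarely have certificates of large value. We use these facts in two ways.
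\begin{itemize}
\item For Theorem \ref{thm:exp}, the codebook is uniformly random. The decoder scores a codeword by adding the values of certificates over all its blocks.
\item For Theorem \ref{thm:poly}, each block carries one symbol of a Reed--Solomon codeword. Certificates identify most of these symbols, and the outer code corrects the rest.
\end{itemize}

\subsection{Blocks and Certificates: Definitions and Terminology}
Let $\kappa=2h\Lb$, and let $|\bigcup A|$ be the length covered by a family $A$. By \eqref{eq:assume}, a single read has $f>1$, so the following lemma applies to reads.

\begin{lemma}[Properties of the value]\label{lem:value}
Consider intervals of length at most $\Lb$, each having $f\ge1$.
\begin{enumerate}[a)]
\item If $A'\subseteq A$, then $0\le D(A')\le D(A)\le h|\bigcup A|$.
\item For disjoint subfamilies, $D(A\cup A')\le D(A)+D(A')$. Equality holds if no member of $A$ overlaps a member of $A'$.
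\item Moving every endpoint by at most $\xi$ changes $D(A)$ by at most $2h\xi|A|$.
\item Cut the line or circle at $k$ points. Let $A_b'$ be the members of $A$ that start in piece $b$, and $A_b\subseteq A_b'$ those that cross no cut. Then
\[
\sum_bD(A_b)\le D(A)\le\sum_bD(A_b')\le\sum_bD(A_b)+\kappa k .
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The function $f$ is monotone and each group costs $f(G)-1\ge0$. Restricting a partition to $A'$ therefore cannot increase its cost. The one-group partition and $\phi\le h$ give the last bound in a).

The inequality in b) follows by joining two partitions. If there are no overlaps between $A$ and $A'$, splitting a group that meets both lowers the cost by $1$, which gives equality.

For c), moving one endpoint changes the cost of each partition by at most $h\xi$. Part d) follows from a) and b), since $A_b'\setminus A_b$ covers a length of at most $2\Lb$ around the cut that ends piece $b$.
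\end{IEEEproof}

Fix a constant $T\ge2\Lb$ and a positive integer $m$. Let $B=\lfloor T\log n\rfloor$ and $J=\lfloor n/B\rfloor$. Divide the $n$ positions into $J$ \emph{blocks} of length $B$ and a shorter remainder. Let $\vx^{(b)}$ be block $b$ of $\vx$, and let $A_b$ be the set of reads lying inside it. By Lemma \ref{lem:value}, uniformly in $\vs$,
\begin{equation}\label{eq:blocks}
D(A_b)\le hT,\qquad \sum_{b=1}^JD(A_b)\ge D(\vs)-\frac{\kappa N}T-o(N).
\end{equation}

\begin{definition}[Shapes]
A \emph{shape} of size $k$ is a tuple $\sigma=(p_1,\dots,p_k)$ of nonnegative integers, viewed as the starting positions of $k$ reads. This defines $f(\sigma)$ and $D(\sigma)$. For $\mathbf z\in(\mathcal Z^L)^k$ and a long enough string $\vu=(u_0,u_1,\dots)$, let
\[
V_\sigma(\mathbf z|\vu)=\prod_{i=1}^k\prod_{j=0}^{L-1}V(z_{i,j}|u_{p_i+j}).
\]
Let $Q_\sigma(\mathbf z)$ be its average over a uniform $\vu$, and let $\bar Q(\mathbf z)=\sum_{\sigma\in[0:mL]^k}Q_\sigma(\mathbf z)$. A shape is \emph{small} if $1\le k\le m$ and all $p_i\le B-L$.
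\end{definition}

\begin{definition}[Certificates]
Let $\sigma$ be a small shape of size $k$, and let $\mathbf i=(i_1,\dots,i_k)$ list distinct reads. For $G\subseteq[k]$, write $\sigma_G=(p_j)_{j\in G}$ and $\mathbf y_G=(\vy_{i_j})_{j\in G}$. The pair $(\sigma,\mathbf i)$ is a \emph{certificate} for $\vu\in\cX^B$, of value $D(\sigma)$, if
\begin{equation}\label{eq:test}
V_{\sigma_G}(\mathbf y_G|\vu)\ge n^{f(\sigma_G)-1/(4m)}\,\bar Q(\mathbf y_G)\quad\text{for all nonempty }G\subseteq[k].
\end{equation}
\end{definition}

The sum $\bar Q$ allows for every way in which the reads might really overlap, which the decoder does not know. For a distribution $\rho$ on $\cX^B$ and a set $U\subseteq[K]$, define
\[
w(\mathbf i)=\sum_{\vu}\rho(\vu)\sum_{\sigma:\ (\sigma,\mathbf i)\text{ is a certificate for }\vu}n^{D(\sigma)},
\qquad
\Psi_\rho(U)=\sum_{\mathbf i\text{ in }U}w(\mathbf i).
\]

\subsection{Concentration Results and Bounds on Certificates}
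Suppose that at most $K$ independent events each have probability at most $n^{-\gamma}$. For fixed $\gamma,\zeta>0$, a union bound over subsets gives
\begin{equation}\label{eq:many}
\Pr(\text{at least }\zeta N\text{ of them occur})\le2^Kn^{-\gamma\zeta N}=2^{-\gamma\zeta n+o(n)}.
\end{equation}

\begin{lemma}\label{lem:density}
For each $\xi>0$ there is $\gamma>0$ with the following property. If $\sigma$ is small, $\vu\in\cX^B$ and $\mathbf Z\sim V_\sigma(\cdot|\vu)$, then with probability at least $1-n^{-\gamma}$,
\[
n^{f(\sigma)-\xi}\le\frac{V_\sigma(\mathbf Z|\vu)}{Q_\sigma(\mathbf Z)}\le n^{f(\sigma)+\xi}.
\]
\end{lemma}
\begin{IEEEproof}
Both $V_\sigma$ and $Q_\sigma$ factor over the positions of $\vu$. The logarithm of their ratio is thus a sum of $B$ independent terms, bounded almost surely in terms of $V$ and $m$. By symmetry of $V$, the term at a position covered $d$ times has the same mean for every input symbol. This mean is therefore $\phi(d)$, and the means add up to $f(\sigma)\log n$. Hoeffding's inequality gives the claim, since $B\le T\log n$.
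\end{IEEEproof}

Call block $b$ \emph{certified} if the reads of $A_b$, at their true positions in the block, form a certificate for $\vx^{(b)}$.

\begin{lemma}[True certificates]\label{lem:true}
Fix $\zeta>0$ and any starting positions, and let $\vx$ be uniform. Outside a negligible event, all but at most $\zeta N$ of the blocks with $1\le|A_b|\le m$ are certified.
\end{lemma}
\begin{IEEEproof}
Consider such a block and a nonempty subset $G$ of its reads. Since $\mathbf y_G\sim Q_{\sigma_G}$, we have $\Ex[\bar Q(\mathbf y_G)/Q_{\sigma_G}(\mathbf y_G)]\le(mL+1)^m$. By Markov's inequality, this ratio exceeds $n^{1/(8m)}$ with probability at most $(mL+1)^mn^{-1/(8m)}$. Combine this with Lemma \ref{lem:density} for $\xi=1/(8m)$, and take a union bound over at most $2^m$ subsets. The block then fails \eqref{eq:test} with probability at most $n^{-\gamma}$, for some $\gamma>0$. Different blocks are independent, so \eqref{eq:many} applies.
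\end{IEEEproof}

\begin{lemma}[False certificates]\label{lem:false}
Fix $\zeta>0$ and a positive integer $\Delta$. Take any starting positions, any distribution $\rho$, and any set $U_0\subseteq[K]$ in which each read overlaps at most $\Delta$ other reads of $U_0$. Let $\vx$ be uniform. Outside a negligible event, there is $U\subseteq U_0$ with $|U_0\setminus U|\le\zeta N$ and $\Psi_\rho(U)\le n$.
\end{lemma}
\begin{IEEEproof}
We first bound the mean of $\Psi_\rho(U_0)$. For a tuple $\mathbf i$ of $k\le m$ reads in $U_0$, the connected components of their true overlap graph define a partition $\cP$ of $[k]$. A given $\cP$ arises from $O(K^{|\cP|})=O(n^{|\cP|})$ tuples. Indeed, after one read is chosen in each component, each other read has at most $(\Delta+1)^m$ choices.

Fix $\vu$ and $\sigma$. The outputs $\mathbf y_G$, $G\in\cP$, are independent. Each has law $Q_{\sigma'}$ for some $\sigma'\in[0:mL]^{|G|}$, and $Q_{\sigma'}\le\bar Q$. Hence $\mathbf y_G$ satisfies its inequality in \eqref{eq:test} with probability at most
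\[
\sum_{\mathbf z}n^{-f(\sigma_G)+1/(4m)}V_{\sigma_G}(\mathbf z|\vu)=n^{-f(\sigma_G)+1/(4m)}.
\]
By the definition of $D$, we have $\sum_{G\in\cP}f(\sigma_G)\ge D(\sigma)+|\cP|$. So $(\sigma,\mathbf i)$ is a certificate for $\vu$ with probability at most $n^{1/4-D(\sigma)-|\cP|}$. Each pair $(\sigma,\cP)$ therefore contributes $O(n^{1/4})$ to the mean. There are $O(B^m)$ pairs, so
\[
\Ex[\Psi_\rho(U_0)]\le n^{1/2}.
\]

We now apply the deletion method. Call two tuples \emph{apart} if they cover disjoint sets of positions. The weights of pairwise apart tuples are mutually independent. Let $j=\lfloor\zeta N/(m(\Delta+1))\rfloor$. Let $\Sigma$ be the sum of $w(\mathbf i_1)\cdots w(\mathbf i_j)$ over all sequences of $j$ pairwise apart tuples in $U_0$. Then $\Ex[\Sigma]\le n^{j/2}$.

Suppose that no suitable $U$ exists. Given fewer than $j$ tuples, remove from $U_0$ their reads and all reads overlapping them. This removes at most $\zeta N$ reads, so the remaining tuples have total weight more than $n$. Choosing the tuples one after another gives $\Sigma\ge n^j$. By Markov's inequality, this has probability at most $n^{-j/2}=2^{-\Omega(n)}$.
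\end{IEEEproof}

\subsection{Decoding the Random Code}
Draw $\lceil2^{nR}\rceil$ independent uniform codewords and fix $\epsilon>0$. Call $U\subseteq[K]$ \emph{admissible} if $\Psi_\rho(U)\le n$ for the uniform distribution $\rho$. This can be checked from the reads alone. Let $v_U(\vu)$ be the largest value of a certificate for $\vu$ that uses only reads in $U$, or $0$ if there is none. The decoder \emph{accepts} a codeword $\vx$ if, for some admissible $U$,
\begin{equation}\label{eq:accept}
\sum_{b=1}^Jv_U(\vx^{(b)})\ge(R+\epsilon/2)N .
\end{equation}
If exactly one message has an accepted codeword, it is returned. This rule does not depend on the numbering of the reads.

\begin{proposition}\label{prop:ach}
For $R,\epsilon>0$, one can choose $T$ and $m$ so that the following holds. Given any $\vS=\vs$ with $D(\vs)\ge(R+\epsilon)N$, a decoding error is negligible, the probability being over the codebook and the noise.
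\end{proposition}
\begin{IEEEproof}
Choose $T$, and then $m$ and $\zeta$, so that
\[
\frac1T<\frac\epsilon2,\qquad \frac\kappa T+hT\Big(\frac\lambda m+2\zeta\Big)<\frac\epsilon2 .
\]
Let $U_0$ be the union of the sets $A_b$ with $|A_b|\le m$. Outside a negligible event, Lemma \ref{lem:false} with $\Delta=m$ gives an admissible $U$, and the conclusion of Lemma \ref{lem:true} holds. At most $K/m$ blocks have more than $m$ reads. Of the other nonempty blocks, at most $\zeta N$ are uncertified and at most $\zeta N$ have a read outside $U$. All remaining blocks of the transmitted codeword satisfy $v_U(\vx^{(b)})\ge D(A_b)$. By \eqref{eq:blocks}, this codeword is accepted.

Now fix the reads and an admissible $U$. Any other codeword $\vx'$ has independent uniform blocks, so
\[
\Ex\Big[n^{\sum_bv_U(\vx'^{(b)})}\Big]\le(1+\Psi_\rho(U))^J\le(1+n)^J=2^{n/T+o(n)}.
\]
By Markov's inequality, it satisfies \eqref{eq:accept} with probability at most $2^{-(R+\epsilon/2-1/T)n+o(n)}$. A union bound over at most $2^{nR}$ codewords and $2^K=2^{o(n)}$ sets $U$ completes the proof.
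\end{IEEEproof}

\subsection{A Polynomial-Time Code (Proof of Theorem \ref{thm:poly})}
Fix $r\in(R,C)$, let $\alpha=(1-R/r)/3$, and take $T>1/r$. Let $\mathbb F$ be the field with $2^{\lfloor rB\rfloor}$ elements, so that $J\le|\mathbb F|\le n^{rT}$. The outer code is a Reed--Solomon code over $\mathbb F$ of length $J$ and dimension $\lceil nR/\lfloor rB\rfloor\rceil$. Its rate tends to $R/r$, so it corrects $\alpha J$ errors in polynomial time.

For each $b\in[J]$ and $a\in\mathbb F$, draw an independent uniform string $\vu_{b,a}\in\cX^B$. The outer codeword $(a_1,\dots,a_J)$ is sent as $\vu_{1,a_1}\cdots\vu_{J,a_J}$, followed by $n-JB$ padding symbols drawn uniformly once for the whole code.

A \emph{claim} for the symbol $a$ in block $b$ is a certificate for $\vu_{b,a}$ of value at least $rT+3$. The decoder works as follows.
\begin{enumerate}
\item List all claims.
\item While some block has claims for two different symbols, pick two such claims. Discard their reads, and delete every claim that uses a discarded read.
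\item Let $\hat a_b$ be the symbol still claimed in block $b$, or $0$ if there is none.
\item Apply the Reed--Solomon decoder to $(\hat a_1,\dots,\hat a_J)$.
\end{enumerate}
The tables store the strings $\vu_{b,a}$, the padding, the small shapes of value at least $rT+3$, and the outcome of \eqref{eq:test} on each of its at most $mB^mq^B|\mathcal Z|^{mL}$ inputs. There are at most $J|\mathbb F|m(BK)^m$ candidate claims, and step 2 has at most $K$ rounds. All these quantities are polynomial in $n$.

\emph{Starting positions.} Call a block \emph{good} if $|A_b|\le m$ and $D(A_b)\ge rT+3$. Let $D_t$ be the value of the intervals of length $\Lb$ that start at the points of a rate-$\lambda$ Poisson process in $[0,t)$. By the Poisson limit of the binomial law and Lemma \ref{lem:value}c), $D(A_b)$ converges in distribution to $D_{T-\Lb}$ as $n\to\infty$. Lemma \ref{lem:renewal} below shows that $D_t/t\to C>r$. Also, $\Pr(|A_b|>m)\le KB/(nm)\to\lambda T/m$. We can thus fix $T$, and then $m$, so that each block is good with probability at least $1-\alpha/4$. Changing one start affects at most two blocks. By McDiarmid's inequality, at most $\alpha J/2$ blocks fail to be good, except with probability $e^{-\Omega(N)}$.

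Let $\chi$ be the least number of reads whose removal leaves a set $U_0$ as in Lemma \ref{lem:false}. A read overlaps at most $2c$ others on average, so $\Ex[\chi]\le2cK/\Delta$. Changing one start changes $\chi$ by at most $1$. Hence $\chi\le3cK/\Delta$, except with probability $e^{-\Omega(N)}$. Fix starting positions with both properties.

\emph{Decoding.} Fix the message. Condition on the unused strings $\vu_{b,a}$, $a\ne a_b$, and let $\rho$ be their empirical distribution. The transmitted string is still uniform. Outside a negligible event, Lemma \ref{lem:true} applies, and Lemma \ref{lem:false} gives a set $U$ with
\[
\Psi_\rho(U)\le n,\qquad K-|U|\le3cK/\Delta+\zeta N .
\]
There are at most $n^{rT+1}$ unused strings. A claim for a wrong symbol using only reads of $U$ would thus give $\Psi_\rho(U)\ge n^2$. So every such claim uses a read outside $U$.

Each round of step 2 involves a wrong claim, and hence discards a new read outside $U$. It discards at most $2m$ reads in all. A good certified block that loses none of its reads keeps its true claim, and so has $\hat a_b=a_b$. The number of wrong symbols is therefore at most
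\[
\alpha J/2+\zeta N+2m\,(3cK/\Delta+\zeta N).
\]
This is at most $\alpha J$ if $\Delta$ is large and $\zeta$ is small, and then decoding succeeds. The error probability averaged over the tables is $e^{-\Omega(N)}$, so some choice of tables achieves this bound. \hfill$\blacksquare$

\section{Converse}\label{sec:conv}
We now show that no code can succeed when the value of the reads falls short of the rate.

\begin{proposition}\label{prop:conv}
Fix $R,\epsilon>0$. For every code with $M\ge2^{nR}$ messages and estimate $\hat W$, the event $\{\hat W=W,\ D(\vS)\le(R-\epsilon)N\}$ is negligible.
\end{proposition}

We need one lemma. Fix $\xi\in(0,1)$ and let $n'=\lceil n^{1-\xi}\rceil$. Write $\vx[s]$ for the cyclic substring of length $B$ starting at $s$. Let $\tilde V_\sigma(\mathbf z|\vu)$ equal $V_\sigma(\mathbf z|\vu)$ when the latter is at most $n^{f(\sigma)+\xi}Q_\sigma(\mathbf z)$, and $0$ otherwise.

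\begin{lemma}\label{lem:sample}
Every $\vx\in\cX^n$ has a \emph{sketch} $(\vu_1,\dots,\vu_{n'})\in(\cX^B)^{n'}$ such that, for all small $\sigma$ and all $\mathbf z$,
\begin{equation}\label{eq:sketch}
\frac1n\sum_{s\in\mathbb Z_n}\tilde V_\sigma(\mathbf z|\vx[s])\le\frac2{n'}\sum_{j=1}^{n'}V_\sigma(\mathbf z|\vu_j)+n^{f(\sigma)-1+3\xi}Q_\sigma(\mathbf z).
\end{equation}
\end{lemma}
\begin{IEEEproof}
If $Q_\sigma(\mathbf z)=0$, the left side is zero. Each other pair $(\sigma,\mathbf z)$ defines a function
\[
\psi(s)=\frac{\tilde V_\sigma(\mathbf z|\vx[s])}{n^{f(\sigma)+\xi}Q_\sigma(\mathbf z)}\in[0,1],
\]
whose mean over $s$ we denote by $\bar\psi$. The number $H$ of such pairs is polynomial in $n$.

Draw $s_1,\dots,s_{n'}$ independently and uniformly. Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\Ex\exp(n'\bar\psi/2-\sum_j\psi(s_j))\le1$. For some choice of the $s_j$, the sum of these $H$ exponentials is at most $H$. For that choice, every $\psi$ satisfies
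\[
\bar\psi\le\frac2{n'}\sum_j\psi(s_j)+\frac{2\ln H}{n'}.
\]
Take $\vu_j=\vx[s_j]$, and use $2\ln H\le n^\xi$ and $\tilde V_\sigma\le V_\sigma$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:conv}]
Choose $T$, and then $m$ and $\xi$, so that
\begin{equation}\label{eq:slack}
\epsilon'=\kappa/T+3\xi\lambda+2hT\lambda/m<\epsilon .
\end{equation}
We may assume that the decoder is deterministic, and we let it see the ordered list $\mathbf y=(\vy_1,\dots,\vy_K)$. Let $\vx_w$ and $\mathcal D_w$ be the codeword and the decoding region of message $w$.

\emph{Grouping the reads.} For each $\vs$, fix a partition of the reads as follows. In each block, and in the remainder, partition $A_b$ optimally and make $A_b'\setminus A_b$ one further group if it is nonempty. By Lemma \ref{lem:value}, if $D(\vs)\le(R-\epsilon)N$ then
\begin{equation}\label{eq:plan}
\sum_G(f(G)-1)\le(R-\epsilon)N+\kappa(J+1).
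\end{equation}
Each group spans at most $B$ positions. Its \emph{anchor} is its leftmost read, with ties broken by index. Let $s_G$ be the start of the anchor, and let $\sigma(G)$ be the shape of $G$ relative to $s_G$.

Call $G$ \emph{regular} if $|G|\le m$ and $V_{\sigma(G)}(\mathbf y_G|\vx_W[s_G])\le n^{f(G)+\xi}Q_{\sigma(G)}(\mathbf y_G)$. At most $K/m$ groups have more than $m$ reads. Given $W$ and $\vS$, the outputs of the groups are independent. By Lemma \ref{lem:density} and \eqref{eq:many}, having more than $2K/m$ irregular groups is negligible. It remains to bound $\Pr(\hat W=W,F)$, where $F$ is the event that $D(\vS)\le(R-\epsilon)N$ and at most $2K/m$ groups are irregular.

\emph{Averaging over the anchors.} A \emph{plan} $\pi$ records the groups, which reads are anchors, the shapes, and which groups are regular. It does not record the positions $s_G$. We consider only plans that can occur on $F$, and write $|\pi|$ for the number of groups. In a plan, a read is a regular anchor, an irregular anchor, or is described by its anchor and its offset. Hence
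\begin{equation}\label{eq:count}
\sum_\pi n^{|\pi|-K}\le(2+KB/n)^K=2^{o(n)}.
\end{equation}
A plan and the positions $s_G$ determine $\vs$, which has probability $n^{-K}$. Summing over all values of the $s_G$ gives
\[
\Pr(\mathbf y,F\mid W=w)\le\sum_\pi n^{|\pi|-K}\prod_{G}\Big(\frac1n\sum_sV^*_{\sigma(G)}(\mathbf y_G|\vx_w[s])\Big),
\]
where $V^*=\tilde V$ for regular groups and $V^*=V$ for irregular ones.

Bound each regular factor by \eqref{eq:sketch}. Bound each irregular factor by $q^BQ_{\sigma(G)}(\mathbf y_G)$, which is valid because $Q_{\sigma(G)}$ is an average over $q^B$ strings. The resulting product $\Omega_{\pi,\mathbf u}(\mathbf y)$ depends on $w$ only through the sketch $\mathbf u$ of $\vx_w$. A regular factor now sums over $\mathbf y_G$ to $2+n^{f(G)-1+3\xi}\le3n^{f(G)-1+3\xi}$. An irregular factor sums to $q^B\le n^{hT}$. Since $f(G)\ge1$ for every group, \eqref{eq:plan} and \eqref{eq:slack} give
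\[
\sum_{\mathbf y}\Omega_{\pi,\mathbf u}(\mathbf y)\le3^Kn^{\sum_G(f(G)-1)+3\xi K+2hTK/m}\le2^{(R-\epsilon+\epsilon')n+o(n)}.
\]

\emph{Summing over the messages.} There are only $q^{Bn'}=2^{o(n)}$ sketches, and the regions $\mathcal D_w$ are disjoint. Collecting the messages that share a sketch and using \eqref{eq:count}, we obtain
\[
\Pr(\hat W=W,F)\le\frac1M\sum_{\mathbf u}\sum_\pi n^{|\pi|-K}\sum_{\mathbf y}\Omega_{\pi,\mathbf u}(\mathbf y)\le2^{-(\epsilon-\epsilon')n+o(n)}.
\]
\end{IEEEproof}

\section{The Outage Exponent (Proof of Theorem \ref{thm:exp})}\label{sec:ld}
By Propositions \ref{prop:ach} and \ref{prop:conv}, for all $R,\epsilon>0$ there is $\gamma>0$ such that
\begin{equation}\label{eq:outage}
\Pr\big(D(\vS)\le(R-\epsilon)N\big)-2^{-\gamma n}\le P_e(n,R)\le\Pr\big(D(\vS)<(R+\epsilon)N\big)+2^{-\gamma n}.
\end{equation}
It remains to find the large deviations of $D(\vS)/N$.

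Recall that $D_t$ is the value of the intervals starting at the points of a rate-$\lambda$ Poisson process in $[0,t)$. Let $\Pi_t$ be the number of these points, and let $Z_t=Z_t(\theta,\beta)=\Ex[e^{\beta\Pi_t-\theta D_t}]$.

\begin{lemma}\label{lem:renewal}
Equation \eqref{eq:root} has a unique real root $\Lambda=\Lambda(\theta,\beta)$. For all $t>0$,
\begin{equation}\label{eq:finite}
|\ln Z_t-t\Lambda|\le\kappa|\theta|,\qquad|\Ex[D_t]-tC|\le\kappa .
\end{equation}
Moreover, $D_t/t\to C$ almost surely.
\end{lemma}
\begin{IEEEproof}
By Lemma \ref{lem:value}d) and independent increments, $|\ln Z_{t+t'}-\ln Z_t-\ln Z_{t'}|\le\kappa|\theta|$. Likewise, $\Ex[D_t]$ is additive up to $\kappa$. Both functions are bounded on bounded intervals, since $0\le D_t\le h(t+\Lb)$. Fekete's lemma gives \eqref{eq:finite} with some constants $\Lambda'$ and $C'$ in place of $\Lambda$ and $C$. We now identify them.

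The half-line splits into independent cycles, each an uncovered stretch followed by an island. The stretch is exponential with rate $\lambda$ and independent of the island, as is $g_\nu-\Lb$. So the number of intervals, the value and the length of a cycle are distributed as $(\nu,D(\cI),\Gamma)$. Values add over islands, by Lemma \ref{lem:value}b). We have $\Ex[\nu]=e^c$ and, by Wald's identity, $\Ex[\Gamma]=e^c/\lambda$. The renewal--reward theorem gives $D_t/t\to\Ex[D(\cI)]/\Ex[\Gamma]=C$ almost surely. Bounded convergence then gives $C'=C$.

Let $\Phi(a)\in(0,\infty]$ be the left side of \eqref{eq:root}. Splitting by the number $k$ of completed cycles,
\[
\int_0^\infty e^{-at}\,\Ex\big[e^{\beta\Pi_t-\theta D_t};\ t\text{ uncovered}\big]\,dt=\sum_{k\ge0}\Phi(a)^k\int_0^\infty e^{-(a+\lambda)t}\,dt .
\]
For $t>\Lb$, the expectation on the left equals $e^{-c}Z_{t-\Lb}=\Theta(e^{t\Lambda'})$. The left side is thus finite exactly when $a>\Lambda'$. The right side is finite exactly when $\Phi(a)<1$, because $\Phi(a)<\infty$ forces $a>-\lambda$. Hence $\Phi(\Lambda')\ge1$, while monotone convergence as $a\downarrow\Lambda'$ gives $\Phi(\Lambda')\le1$. The root is unique since $\Phi$ is strictly decreasing where it is finite.
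\end{IEEEproof}

\begin{lemma}\label{lem:ldp}
The function $E$ is convex, $E(C)=0$, and $E(r)>0$ for $r\ne C$. Furthermore:
\begin{enumerate}[a)]
\item For $r<C$, $\limsup_n\frac1N\ln\Pr(D(\vS)\le rN)\le-E(r)$. For $r>C$, the same holds for the event $D(\vS)\ge rN$.
\item For all $r$ and $\epsilon>0$, $\liminf_n\frac1N\ln\Pr(|D(\vS)-rN|<\epsilon N)\ge-E(r)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
As a supremum of affine functions, $E$ is convex, and $\theta=\beta=0$ shows $E\ge0$. Jensen's inequality and \eqref{eq:finite} give $\Lambda\ge\beta\lambda-\theta C$. So the expression maximized in $E(r)$ is at most $\theta(C-r)$. Hence $E(C)=0$, and we may restrict to $\theta\ge0$ when $r<C$ and to $\theta\le0$ when $r>C$.

For $r\ne C$, choose $t$ with $2\kappa/t<|C-r|$. Expanding $\ln Z_t(\theta,0)$ at $\theta=0$ and using \eqref{eq:finite} gives
\[
E(r)\ge\theta(C-r)-2\kappa|\theta|/t-O(\theta^2).
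\]
This is positive for a small $\theta$ with the sign of $C-r$.

For a) and b), take an infinite sequence of independent, uniformly placed intervals of length $\Lb$ on the circle of length $N$. Let $\tilde D_k$ be the value of the first $k$. By rounding the endpoints and using Lemma \ref{lem:value}c), we couple these with the reads so that $|D(\vS)-\tilde D_K|=O(K/\log n)=o(N)$. An independent Poisson number $\Pi_N$ of the intervals, of mean $\lambda N$, yields a Poisson process on $[0,N)$. By Lemma \ref{lem:value}a) and b),
\begin{equation}\label{eq:couple}
|\tilde D_{\Pi_N}-D_N|\le\kappa,\qquad|\tilde D_K-\tilde D_{\Pi_N}|\le h\Lb\,|K-\Pi_N| .
\end{equation}
For the first bound, note that each of the two values exceeds that of the intervals not crossing the point $N$ by an amount in $[0,\kappa]$.

To prove a), restrict the expectation $Z_N$ to the event $\Pi_N=K$, which has probability $e^{-o(N)}$. This gives $\Ex[e^{-\theta D(\vS)}]\le e^{N(\Lambda-\beta\lambda)+o(N)}$. Apply Markov's inequality and optimize over $\beta$ and over $\theta$ of the appropriate sign.

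To prove b), assume $E(r)<\infty$ and fix $t,\xi>0$. By the minimax theorem and \eqref{eq:finite},
\[
\min_{|r'-r|\le\kappa/t}\ \sup_{\theta,\beta}\Big\{\beta\lambda-\theta r'-\frac{\ln Z_t}t\Big\}
=\sup_{\theta,\beta}\Big\{\beta\lambda-\theta r-\frac{\kappa|\theta|+\ln Z_t}t\Big\}\le E(r).
\]
Let $r'$ attain the minimum. Cut $[0,N)$ into $\lfloor N/t\rfloor$ pieces of length $t$ and a remainder. The pieces give independent copies of $(D_t,\Pi_t)$. By Cram\'er's theorem, with probability at least $e^{-NE(r)-o(N)}$, their sum is within $\xi N$ of $(r'N,\lambda N)$ in each coordinate and the remainder contains no point. On this event, Lemma \ref{lem:value}d) and \eqref{eq:couple} give
\[
|D(\vS)-rN|\le\big(2\kappa/t+(1+h\Lb)\xi\big)N+o(N).
\]
This is less than $\epsilon N$ for large $t$ and small $\xi$.
\end{IEEEproof}

We can now finish the proof of Theorem \ref{thm:exp}. Let $0<r<C$, and note that $C\le h$. With probability $(r/h+o(1))^K$, all reads lie in a fixed arc of length $rN/h$, and then $D(\vS)\le rN$. Lemma \ref{lem:ldp}a) therefore gives $E(r)\le\lambda\ln(h/r)$. By convexity, $E$ is finite and continuous on $(0,R_{\max})$.

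Since $n/N\to\infty$, the terms $2^{-\gamma n}$ in \eqref{eq:outage} are smaller than $e^{-aN}$ for every fixed $a$. For $0<R<C$ and small $\epsilon$, \eqref{eq:outage} and Lemma \ref{lem:ldp} give
\[
e^{-NE(R-2\epsilon)-o(N)}\le P_e(n,R)\le e^{-NE(R+\epsilon)+o(N)}.
\]
Letting $\epsilon\to0$ proves part a).

For $R>C$ and small $\epsilon$, take complements in \eqref{eq:outage}. Lemma \ref{lem:ldp} then shows that all limit points of $-\frac1N\ln(1-P_e(n,R))$ lie between $E(R-\epsilon)>0$ and $E(R+2\epsilon)$. In particular, $P_e(n,R)\to1$. If $R<R_{\max}$, both bounds tend to $E(R)$ as $\epsilon\to0$. If $R>R_{\max}$, both are infinite for small $\epsilon$. This proves part b). \hfill$\blacksquare$

\section{Conclusion}
Under \eqref{eq:assume}, the best error probability on the shotgun sequencing channel is governed by one statistic of the read positions, the value $D(\vS)$. Its large deviations give the reliability function, and its near-additivity over short blocks leads to polynomial-time codes at all rates below capacity. The error probability of these codes is exponentially small in $n/\log n$, which is the optimal scale. We have not shown that they attain the constant $E(R)$, and the degree of their running time grows as $R$ approaches $C$. Removing these two limitations, and treating asymmetric read channels, are natural next steps.

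\appendices
\section{Standard results used in this work}
\begin{itemize}
\item \emph{McDiarmid's inequality} \cite{McD}. If a function $X$ of $k$ independent variables changes by at most $a$ when one of them changes, then $\Pr(|X-\Ex X|\ge t)\le2e^{-2t^2/(ka^2)}$. The case of a sum is Hoeffding's inequality.
\item \emph{Cram\'er's theorem} \cite[Theorem 2.2.30]{DZ}. Let $\bar X_k$ be the mean of $k$ independent copies of a random vector $X$ whose moment generating function is finite everywhere. For every open set $O$ and $z\in O$,
\[
\liminf_k\tfrac1k\ln\Pr(\bar X_k\in O)\ge-\sup_\omega\{\langle\omega,z\rangle-\ln\Ex e^{\langle\omega,X\rangle}\}.
\]
\item \emph{The minimax theorem} \cite{Sion}. If $F(x,y)$ is continuous, convex in $x$ on a compact convex set, and concave in $y$ on a convex set, then $\min_x\sup_yF=\sup_y\min_xF$.
\item \emph{Fekete's lemma.} Let $F:(0,\infty)\to\mathbb R$ be bounded on bounded intervals, with $|F(t+t')-F(t)-F(t')|\le a$. Applied to the subadditive functions $a+F$ and $a-F$, the lemma gives a constant $F_\infty$ with $|F(t)-tF_\infty|\le a$ for all $t$.
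\end{itemize}

\section{Proof of Corollary \ref{cor:closed}}\label{app:closed}
For $0<\ell<\Lb$, let $Y_\ell=\sum_{i=1}^\nu\min(g_i,\ell)$. Minimizing over the partitions of $\cI$, we claim that
\[
\min_{\cP}\sum_{G\in\cP}\Big(\big|\textstyle\bigcup G\big|-(\Lb-\ell)\Big)=Y_\ell .
\]
Shorten every interval to length $\ell$, keeping its start. The shortened intervals cover a length $Y_\ell$, and each group loses at least $\Lb-\ell$ of its covered length. This proves ``$\ge$''. Cutting the island at the gaps $g_i>\ell$ gives equality.

Put $v=1-\delta$. Since $v|\bigcup G|\le f(G)\le|\bigcup G|$, the claim yields
\begin{equation}\label{eq:sandwich}
v\,Y_{\Lb-1/v}\le D(\cI)\le Y_{\Lb-1}.
\end{equation}
Now replace $D(\cI)$ by $Y_\ell$ in \eqref{eq:root}, with $\theta\ge0$. Summing a geometric series over $\nu$ shows that the equation is equivalent to $e^\beta\,\Ex[e^{-\theta\min(g_1,\ell)-ag_1}]=1$. With $\mu=a+\lambda>0$, this reads
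\[
\beta=-\ln\frac{\lambda(\mu+\theta e^{-(\mu+\theta)\ell})}{\mu(\mu+\theta)}.
\]
For fixed $\theta$, this is a bijection between $\mu>0$ and $\beta\in\mathbb R$. The supremum in \eqref{eq:CE} over $\theta\ge0$ thus becomes $E_\ell(R)$. Using $vY_\ell$ in place of $Y_\ell$ gives $E_\ell(R/v)$. For $\theta\ge0$, increasing the value of the island can only decrease the root of \eqref{eq:root}. The corollary now follows from \eqref{eq:sandwich}.

\section{Proof of Corollary \ref{cor:compare}}\label{app:compare}
Let $\eta=\Lb(1-\delta)-1>0$. The partition into single reads gives $D(\cI)\le\eta\nu$. Hence $C\le\lambda\eta$, which is part b).

For part a), let $A$ be the family defining $D_t$, and let $\cP$ be an optimal partition of $A$ with the fewest groups. Since $f$ is subadditive, $D_t\ge f(A)-|\cP|$. Away from the ends, the depth is Poisson with mean $c$, so $\Ex[f(A)]/t\to1-e^{-c(1-\delta)}$. It suffices to bound $\Ex|\cP|$.

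Suppose that $A'\subseteq A$ meets exactly the groups $G_1,\dots,G_k$, where $k\ge2$. Then
\begin{equation}\label{eq:split}
\sum_{j=1}^k\big(f(G_j\cap A')-1\big)<f(A')-1 .
\end{equation}
For $A'=\bigcup_jG_j$, this holds because merging the groups must strictly increase the cost. By concavity of $\phi$, removing an interval cannot increase $\sum_jf(G_j)-f(\bigcup_jG_j)$, which gives the general case. In particular, if $A^1$ and $A^2$ are contained in two different groups, then
\begin{equation}\label{eq:two}
\int(1-\delta^{d_{A^1}(s)})(1-\delta^{d_{A^2}(s)})\,ds=f(A^1)+f(A^2)-f(A^1\cup A^2)<1 .
\end{equation}

Fix $0<\zeta<\min(1,\eta/3)$ and let $k_0=\lfloor(\Lb-1)/\zeta\rfloor-2\ge1$. Divide the line into cells of length $\zeta$. Call a cell \emph{heavy} if at least $m$ intervals start in it, and \emph{light} otherwise. If $m$ is large in terms of $\zeta,\Lb,\delta$, the following statements hold.
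\begin{enumerate}[(i)]
\item \emph{The intervals starting in a heavy cell lie in one group.} Otherwise apply \eqref{eq:split} to them. The right side is at most $\Lb+\zeta-1<\Lb$, and each term on the left is at least $\eta$. So $k<\Lb/\eta$, and one part has at least $m\eta/\Lb$ intervals. These share a stretch of length $\Lb-\zeta$. The left side is then at least $(\Lb-\zeta)(1-\delta^{m\eta/\Lb})-1+\eta>\Lb+\zeta-1$, a contradiction.
\item \emph{Two heavy cells whose indices differ by at most $k_0$ belong to the same group.} All their intervals share a stretch of length $1+\zeta$. So the integral in \eqref{eq:two} is at least $(1+\zeta)(1-\delta^m)^2>1$.
\item \emph{An interval starting between two such cells also belongs to that group.} Each of its points is covered by at least $m$ intervals from the two cells. So the integral in \eqref{eq:two} is at least $\Lb(1-\delta)(1-\delta^m)>1$.
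\end{enumerate}

Consider the cell in which the leftmost interval of a group starts. Apart from boundedly many cells near $0$ and $t$, it lies in or directly after a run of $k_0$ light cells, by (ii) and (iii). By (i), at most $m$ groups start in any cell. Let $p$ be the probability that a cell is light. Letting $t\to\infty$ gives
\[
1-e^{-c(1-\delta)}-C\le m(k_0+1)p^{k_0}/\zeta .
\]
As $c\to\infty$, we have $p=e^{-\lambda\zeta+o(c)}$, and $k_0\zeta\ge\Lb-1-3\zeta$. Since $\zeta$ can be arbitrarily small, the bound in a) follows. Finally, $1-\frac1{\Lb(1-\delta)}<1-\frac1{\Lb}$, so the last term subtracted in \eqref{eq:R0} is exponentially larger than $e^{-c(1-1/\Lb)+o(c)}$. Hence $C>R_0$ for large $c$.

\begin{thebibliography}{99}
\bibitem{LW} E. S. Lander and M. S. Waterman, ``Genomic mapping by fingerprinting random clones: A mathematical analysis,'' \emph{Genomics}, vol. 2, no. 3, pp. 231--239, 1988.
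\bibitem{MBT} A. S. Motahari, G. Bresler, and D. N. C. Tse, ``Information theory of DNA shotgun sequencing,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 10, pp. 6273--6289, 2013.
\bibitem{RVS} A. N. Ravi, A. Vahid, and I. Shomorony, ``Coded shotgun sequencing,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol. 3, no. 1, pp. 147--159, 2022.
\bibitem{NKP} H. Narayanan, P. Krishnan, and N. Parekh, ``On achievable rates for the shotgun sequencing channel with erasures,'' arXiv:2401.16342, 2024.
\bibitem{ANK} M. I. Ali, H. Narayanan, and P. Krishnan, ``A converse for the capacity of the shotgun sequencing channel with erasures,'' arXiv:2509.21216, 2025.
\bibitem{LRnoisy} J. Liu and N. Raviv, ``The capacity of the noisy torn paper channel and the noisy shuffling channel,'' arXiv:2610.19300, 2026.
\bibitem{LRcodes} J. Liu and N. Raviv, ``Capacity achieving torn paper codes,'' arXiv:2609.00522, 2026.
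\bibitem{XW} R. Xu and L. Wang, ``Achieving torn-paper channel capacity with successive revelation,'' arXiv:2608.24506, 2026.
\bibitem{WM} N. Weinberger and N. Merhav, ``The DNA storage channel: Capacity and error probability,'' arXiv:2109.12549, 2021.
\bibitem{LS} Y. H. Ling and J. Scarlett, ``Exact error exponents of concatenated codes for DNA storage,'' arXiv:2409.01223, 2024.
\bibitem{RVSlost} A. N. Ravi, A. Vahid, and I. Shomorony, ``Capacity of the torn paper channel with lost pieces,'' in \emph{Proc. IEEE ISIT}, 2021, pp. 1937--1942.
\bibitem{RR} V. R\"odl and A. Ruci\'nski, ``Threshold functions for Ramsey properties,'' \emph{J. Amer. Math. Soc.}, vol. 8, pp. 917--942, 1995.
\bibitem{JR} S. Janson and A. Ruci\'nski, ``The deletion method for upper tail estimates,'' \emph{Combinatorica}, vol. 24, pp. 615--640, 2004.
\bibitem{Forney} G. D. Forney, Jr., \emph{Concatenated Codes}. MIT Press, 1966.
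\bibitem{Thom} C. Thommesen, ``The existence of binary linear concatenated codes with Reed--Solomon outer codes which asymptotically meet the Gilbert--Varshamov bound,'' \emph{IEEE Trans. Inf. Theory}, vol. 29, no. 6, pp. 850--853, 1983.
\bibitem{Sch} A. Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{McD} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge Univ. Press, 1989, pp. 148--188.
\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\bibitem{Sion} M. Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol. 8, pp. 171--176, 1958.
\end{thebibliography}
\end{document}
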